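\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\nn}{\mathbf n}
\newcommand{\Q}{\mathbf Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\title{Undecidability of ergodicity for unreliable Jackson networks
with non-reversible routing and state dependent service rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the speed of convergence of an unreliable Jackson network can be
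bounded in terms of its parameters when the routing is not reversible. We consider
networks with rational parameters in which some of the nodes break down, a customer
routed to a broken node repeats its service, and each node has one service rate for
a single customer and another for two or more. We show that, for a fixed large
number of nodes, no algorithm distinguishes the exponentially ergodic networks of
this kind from the transient ones. Moreover, no algorithm that terminates on all
these networks gives, for the exponentially ergodic ones, a positive lower bound on
the rate of convergence or on the decay rate of the stationary tail. The proof rests
on the fact that blocking makes the effective routing of a node depend on whether
it is congested.
\end{abstract}

\section{Introduction}
Consider an irreducible Markov process ${\bf X}$ on a countable set $\EE$, with
bounded generator $\Q$ and semigroup $(P_t)$. We call it ergodic if it has a
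stationary distribution $\pi$. In that case let $\alpha_0$ be the supremum of all
$\alpha\ge0$ such that, for every $\nn\in\EE$ and some $C(\nn)<\infty$,
\[
\|\delta_\nn P_t-\pi\|_{tv}\le C(\nn)e^{-\alpha t},\qquad t>0 .
\]
The process is exponentially ergodic if $\alpha_0>0$. A standard lower bound for
$\alpha_0$ is the spectral gap
$Gap(\Q)=\inf\{-\langle f,\Q f\rangle_\pi:\pi(f)=0,\ \pi(f^2)=1\}$.
For a queueing network one would like to read off from the parameters whether the
process is ergodic and, if it is, how large $\alpha_0$ must be.

For classical Jackson networks this can be done. The traffic equations settle
ergodicity. With constant service rates, Lyapunov functions are constructed in
\cite{FMMS,IT}, and the exact rate for series networks is found in \cite{DW}. Sauer
and Daduna \cite{SD} showed that the product form survives breakdowns of nodes
under suitable rerouting rules. One of these is RS-RD blocking, under which a
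customer who chooses a broken node stays and is served again. For this rule their
theorem requires reversible routing. Lorek and Szekli \cite{LS} considered state
dependent service rates that are bounded and separated from zero. They proved that
the gap is positive exactly when the hazard functions of the marginals of $\pi$ are
separated from zero, and they gave computable lower bounds for it. Their results
cover reliable networks with any routing, and unreliable networks with reversible
routing. Outside the product form, tail asymptotics are known for some small
unreliable systems \cite{Lo}.

Most routing matrices are not reversible, so it is natural to ask for a criterion
and for bounds in general. We show that neither exists. We allow some nodes to be
reliable, and we use only the simplest state dependence,
$\mu_i(2)=\mu_i(3)=\cdots$. For a fixed number of nodes, exponentially ergodic
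networks of this kind cannot be told from transient ones by any algorithm
(Theorem~\ref{main}). In addition, no everywhere defined computable function of the
parameters is a positive lower bound for $\alpha_0$ on the exponentially ergodic
ones (Theorem~\ref{rate}).

The closest earlier results are due to Gamarnik and Katz. Gamarnik proved that
stability is undecidable for constrained homogeneous random walks and for
generalized priority policies \cite{G02}, and he obtained similar results for the
stationary distributions and large deviation rates of such walks \cite{G07}.
Gamarnik and Katz treated multiclass networks with static priorities, deterministic
interarrival and service times, and some finite buffers and zero service times
\cite{GK09}, and also the deterministic Skorokhod problem \cite{GK10}. In both
cases the initial state is part of the input. A recent result for signed Hawkes
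processes is \cite{BK}. In our networks there is one class of customers and no
scheduling, buffers are infinite, all times are exponential, and neither the
routing matrix nor the breakdowns depend on the queues.

The proof uses a node which is nearly critical when congested and very fast
otherwise, followed by an unreliable node. Such a pair splits its output in one
proportion when it is congested and in another when it is not. Weakly coupled pairs
therefore have drifts which approximate prescribed affine functions of the
congestion pattern. The approximation is too rough for an unbounded computation,
but a symmetry between the pairs reduces the systematic error to a common scalar
factor. In this way the network iterates a positively homogeneous piecewise linear
map. The map simulates a machine that stops from every configuration if a given
program halts. This last part adapts ideas of Hooper \cite{Ho}, of Siegelmann and
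Sontag \cite{SS}, and of Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}.

Section~\ref{s:model} describes the networks and Section~\ref{s:results} states the
theorems. Section~\ref{s:drift} contains the drift estimates and
Section~\ref{s:map} constructs the map. The theorems are proved in
Section~\ref{s:proof}.

\section{Description of the network process}\label{s:model}
The nodes are $M=\{1,\dots,m\}$, and $0$ denotes the outside. Customers arrive in a
Poisson stream of intensity $\lambda$ and follow an irreducible stochastic matrix
$R=(r_{ij})$ on $M\cup\{0\}$. Node $i$ serves with intensity $\mu_i(n)>0$ when it
holds $n\ge1$ customers, and $\mu_i(0)=0$. The nodes of a set $U\subseteq M$ are
unreliable. A state is $\nn=(D,n_1,\dots,n_m)$, where $D\subseteq U$ is the set of
broken nodes. We write $|\nn|=\sum_i n_i$.

Under RS-RD blocking, for $i,j\in M\setminus D$, a customer arrives at $j$ with
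intensity $\lambda r_{0j}$, moves from $i$ to $j$ with intensity
$\mu_i(n_i)r_{ij}$, and leaves from $i$ with intensity $\mu_i(n_i)r_{i0}$. No
customer enters or leaves a broken node. Every nonempty group of working nodes of
$U$ breaks down with intensity $1$, and every nonempty group of broken nodes is
repaired with intensity $1$.

These are the usual intensities $\psi(D\cup I)/\psi(D)$ and
$\phi(D)/\phi(D\setminus H)$ with $\psi(D)=\ind\{D\subseteq U\}$ and $\phi\equiv1$.
Zeros of $\psi$ are admitted in \cite[Definition~2.1]{DS}, whereas \cite{LS} takes
$\psi>0$.

\begin{defn}
Such a network is a {\bf two-speed network} if all its parameters are rational and
$\mu_i(n)=\mu_i(2)$ for all $i$ and all $n\ge2$.
\end{defn}

A two-speed network has a finite description, and its process is irreducible with a
bounded generator. Suppose that $U=\emptyset$, or that $U=M$ and $R$ is reversible.
Then the network is ergodic if and only if the solution of the traffic equations
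satisfies $\lambda_i<\mu_i(2)$ for all $i$. In that case \cite{LS} gives a
computable positive lower bound for $Gap(\Q)$.

\subsection{Networks of cells}
Take a finite set of indices $k$, called \emph{cells}, and affine functions with
rational coefficients
\[
b_k(\sigma)=\theta_k+\sum_{j\ne k}\theta_{kj}\sigma_j,\qquad \sigma_j\in\{0,1\}.
\]
We say that $j$ \emph{feeds} $k$ if $\theta_{kj}\neq0$, and we write
$x^\pm=\max(\pm x,0)$. Let $\delta>0$ be a small rational number and put
$K=\delta^{-2}$. Cell $k$ consists of two nodes.
\begin{itemize}
\item The \emph{gate} is reliable, with $\mu(1)=2K$ and $\mu(2)=16$. A served
customer chooses the valve of $k$ with probability $1/2$, chooses gate $j$ with
probability $\delta\theta_{jk}^-/2$, and otherwise leaves.
\item The \emph{valve} is unreliable, with $\mu(1)=\mu(2)=K$. A served customer goes
to gate $j$ with probability $\delta\theta_{jk}^+$, and otherwise leaves.
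\end{itemize}
External customers arrive only at gates. At gate $k$ their intensity is
$12+\delta(\theta_k-9\sum_j\theta_{kj}^--3\sum_j\theta_{kj}^+)$, which lies in
$[11,13]$ for small $\delta$. This defines a two-speed network.

Let $X_k$ and $Y_k$ be the queue lengths at the gate and the valve, let
$|Y|=\sum_kY_k$, and let $\xi_k$ be the indicator that the valve works. The
\emph{level} of the cell is $x_k=X_k/\delta$. The cell is \emph{high} if $X_k\ge2$
and \emph{low} otherwise. From now on
\[
\sigma_k=\ind\{X_k\ge2\},\quad\bar\sigma_k=1-\sigma_k,\quad
d_k=K\ind\{X_k=1\}+8\sigma_k,\quad v_k=K\xi_k\ind\{Y_k\ge1\}.
\]
Gate $k$ loses customers with intensity $(1+\xi_k)d_k$, of which $\xi_kd_k$ goes to
the valve. The valve loses customers with intensity $v_k$. The total arrival
intensity at gate $k$ is
\begin{equation}\label{Lambda}
\Lambda_k=12+\delta\Big(\theta_k+\sum_j\theta_{kj}^-(d_j-9)
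+\sum_j\theta_{kj}^+(v_j-3)\Big).
\end{equation}

\begin{ex}
The constants are explained by a single cell with input rate $12$. The valve works
half of the time. A congested gate sends on average $4$ customers per unit of time
to the valve and $8$ elsewhere. A nearly empty gate forwards each customer almost at
once, and it uses the valve with probability about $1/4$. The two flows are then
about $3$ and $9$. So $d_k$ should average to $9-\sigma_k$ and $v_k$ to
$3+\sigma_k$. By \eqref{Lambda}, the level of a high cell should then move with
speed $b_k(\sigma)$. Lemma~\ref{drift} makes this precise.
\end{ex}

\section{Ergodicity and existence of an exponential rate}\label{s:results}

\begin{thm}\label{main}
Let $\HH\subseteq\Z_+$ be recursively enumerable. There exist $m$ and an algorithm
which assigns to each $a\in\Z_+$ a two-speed network with $m$ nodes such that
\begin{itemize}
\item[(i)] if $a\in\HH$, the network is exponentially ergodic;
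\item[(ii)] if $a\notin\HH$, the network is transient.
\end{itemize}
\end{thm}

Taking a non-recursive set $\HH$ we obtain the following.

\begin{cor}
For some $m$, each of recurrence, ergodicity and exponential ergodicity is
undecidable for two-speed networks with $m$ nodes.
\end{cor}

In particular, no finite system of polynomial inequalities with rational
coefficients can replace the condition $\lambda_i<\mu_i(2)$.

\subsection{Speed of convergence to stationarity}
One might still hope for a bound which can always be evaluated, but which is claimed
to be valid only for exponentially ergodic networks. This is also impossible. The
same holds for the tail exponent
\[
\alpha_1=\liminf_{\ell\to\infty}-\ell^{-1}\log\pi(|\nn|\ge\ell),
\]
which is positive whenever $\alpha_0$ is; see \eqref{tail} below.

\begin{thm}\label{rate}
There exists $m$ with the following property. No algorithm terminates on every
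two-speed network with $m$ nodes and returns a positive rational number which, for
each exponentially ergodic network, is at most $\alpha_0$. The same is true with
$\alpha_1$ in place of $\alpha_0$.
\end{thm}

Since $Gap(\Q)\le\alpha_0$, there is no such bound for the spectral gap either.

\section{Bounds on the drift of cells}\label{s:drift}
The letter $C$ denotes constants that can be computed from the functions $b_k$ and do
not depend on $\delta$ or on the tolerance $\eps$ below. The constants $c,C'>0$ and
those implied by $O(\cdot)$ may depend on the whole network. We write $x=y\pm z$ for
$|x-y|\le z$, and $\|\cdot\|$ for the maximum norm. A function $G$ of the state is
\emph{admissible} if it has bounded jumps and $0\le G\le C'(1+|Y|)$.

\begin{lem}\label{drift}
Given the $b_k$ and a rational $\eps>0$, one can compute $\delta$ for which there are
bounded functions $g_k,g_k',g_k''$ and an admissible $G$ such that, for all $k$,
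\[
|\Q(x_k+g_k)-\sigma_kb_k(\sigma)|+|d_k-8-\bar\sigma_k-\Q g_k'|+\ind\{|Y|>0\}
\le\eps-\Q G,
\]
and $\Q(Y_k+g_k'')\le-1$ whenever $Y_k\ge1$.
\end{lem}

\begin{proof}
Write $\varphi\preceq\varphi'$ if $\varphi\le\varphi'-\Q G$ for some admissible $G$.
Put
\[
f=|Y|+\sum_k\ind\{X_k=1\},\qquad
\nu=\sum_k\big(\ind\{X_k=1\}+\xi_k\ind\{Y_k\ge1\}\big),
\]
\[
\omega=\sum_k\ind\{X_k=2\},\qquad
\varrho=\ind\{f\ge1\}+\omega+K\nu\ind\{f\ge2\}.
\]
We first show that $\varrho$ is small on average. A service at a valve, or at a gate
with one customer, never increases $f$. For small $\delta$ such services remove a
customer from the network with intensity at least $K\nu/2$. All other transitions
have total intensity at most $C$. They increase $f$ by at most $1$, except for
services at gates with two customers, which increase it by at most $2$. Hence
\[
\Q f\le C-\tfrac12K\nu,\qquad
\Q(f-1)^+\le C\ind\{f\ge1\}+C\omega-\tfrac12K\nu\ind\{f\ge2\}.
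\]
By \eqref{Lambda},
\begin{equation}\label{up}
\Lambda_k\ind\{X_k=1\}\le C\ind\{f\ge1\}+C\delta K\nu\ind\{f\ge2\},
\end{equation}
and $\Q\sum_k\sigma_k\le\sum_k\Lambda_k\ind\{X_k=1\}-8\omega$. For small $\delta$
these inequalities give $K\nu\preceq C$ and $\varrho\preceq C\ind\{f\ge1\}$. The
number $\nu'$ of broken nonempty valves satisfies $\Q\nu'\le C\nu-\nu'$, and
$\ind\{f\ge1\}\le\nu+\nu'$. Therefore
\begin{equation}\label{rare}
K\nu\preceq C,\qquad \varrho\preceq C/K .
\end{equation}

By \eqref{up}, the pattern $\sigma$ changes with intensity at most $C\varrho$. So
$\Q(\sigma_kg)=\sigma_k\Q g\pm C\varrho$ whenever $|g|\le C$. Write
$\varphi\approx\varphi'$ if
\[
\varphi-\varphi'=\Q g\pm C(\varrho+\delta+\delta K\nu)\quad\text{for some }|g|\le C .
\]
This relation is preserved under multiplication by $\sigma_k$ or $\bar\sigma_k$. The
finite chain $D$ has the uniform stationary law, so $\xi_k-\frac12=\Q\chi_k$ for a
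function $\chi_k$ of $D$ with $|\chi_k|\le C$. In particular $\xi_k\approx\frac12$.
Also $\Lambda_k=12\pm C(\delta+\delta K\nu)$.

For any $p:\{0,1\}\to[0,1]$, inspection of the cases $X_k=0,1,2$ gives
\[
\Q\big(p(\xi_k)\ind\{X_k=1\}\big)
=\bar\sigma_k\,p(\xi_k)\big(\Lambda_k-(1+\xi_k)d_k\big)\pm C\varrho .
\]
The choice $p(\xi)=1-\xi/2$ yields $\bar\sigma_kd_k\approx9\bar\sigma_k$, and
$p(\xi)=\xi/2$ yields $\bar\sigma_k\xi_kd_k\approx3\bar\sigma_k$. Moreover
$\sigma_kd_k=8\sigma_k$ and $\Q\ind\{Y_k\ge1\}=\xi_kd_k-v_k\pm C\varrho$. Thus
\[
d_k\approx9-\sigma_k,\qquad v_k\approx3+\sigma_k,\qquad
\sigma_k(\Lambda_k-12)/\delta\approx\sigma_kb_k(\sigma).
\]
On the other hand,
$\Q(\max(X_k,1)+8\sigma_k\chi_k)=\sigma_k(\Lambda_k-12)\pm C\varrho$. Divide this by
$\delta$. For suitable $g_k,g_k'$ the left side of the first assertion is then at
most $C(\varrho/\delta+\delta+\delta K\nu)$. By \eqref{rare} and $K=\delta^{-2}$,
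this is $\preceq C\delta$. Finally, if $Y_k\ge1$ and $\delta$ is small, then
\[
\Q\big(Y_k+\ind\{X_k=1\}+K\chi_k\big)\le C+C\delta K-K/2\le-1 .\qedhere
\]
\end{proof}

Let $\MM$ be the vector of Dynkin martingales of the functions $x_k+g_k$, $g_k'$,
$Y_k+g_k''$, $X_k+8\chi_k$ and $G$. Put
$\mathcal E(s,t)=C'(1+|Y(s)|+\|\MM_t-\MM_s\|)$. For $s\le t$, Lemma~\ref{drift} gives
\begin{multline}\label{path}
\Big|x_k(t)-x_k(s)-\int_s^t\sigma_kb_k(\sigma)\Big|
+\Big|\int_s^t(d_k-8-\bar\sigma_k)\Big|+\int_s^t\ind\{|Y|>0\}\\
\le\eps(t-s)+\mathcal E(s,t),
\end{multline}
\begin{equation}\label{valve}
Y_k(t)\le(Y_k(0)-t)^++C'\big(1+\sup\nolimits_{s\le t}\|\MM_s\|\big).
\end{equation}
If $k$ is high, then $\Q(X_k+8\chi_k)=\Lambda_k-12$. So on an interval where $k$ is
high we also have a relation with no $\eps$ in it:
\begin{equation}\label{exact}
x_k(t)-x_k(s)=\delta^{-1}\int_s^t(\Lambda_k-12)\pm\mathcal E(s,t).
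\end{equation}
Jumps and intensities are bounded. The exponential martingale inequality therefore
gives, for each fixed $\eta>0$,
\begin{equation}\label{mart}
P(\exists t:\|\MM_t\|>\eta t+H)\le C'e^{-cH},
\end{equation}
and also $P(\sup_{s\le t}\|\MM_s\|>H)\le C'e^{-cH^2/t}$ for $H\le t$.

We use a large scale $N$ and an error scale $h$ with $N^{2/3}\le h\le c_0N$. The
constant $c_0>0$ is decreased whenever needed, and no constant depends on $N$ or
$h$. The process starts with $O(N)$ customers and is observed for time $O(N)$. An
event is \emph{likely} if it fails with probability at most $C'e^{-ch^2/N}$. For each
fixed $\eta>0$ the event $\sup\|\MM\|\le\eta h$ is likely. By the strong Markov
property, statements about likely events may be applied at a bounded number of
stopping times.

Let $A$ and $J$ be disjoint sets of cells. We say that $J$ is \emph{held down} by $A$
if $J$ can be ordered so that $b_j(\sigma)\le-\frac12$ whenever $\sigma=1$ on $A$ and
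$\sigma=0$ on the predecessors of $j$. A cell $k\notin A\cup J$ is \emph{lifted} if
$b_k(\sigma)\ge\frac12$ whenever $\sigma=1$ on $A$ and $\sigma=0$ on $J$. Part (c) of
the next lemma uses an induced chain in the sense of \cite{FMM}.

\begin{lem}\label{rules}
Let $\eps\le1/C$ for a suitable $C$, and let $J$ be held down by $A$. Suppose that
initially $|Y|$ and the levels in $J$ are $O(h)$. Let $\vartheta$ be the first time
at which a cell of $A$ is low. The following statements are likely to hold up to
time $\vartheta$.
\begin{itemize}
\item[(a)] $|Y|$ and the levels in $J$ stay $O(h)$, and they are at most $h$ from
time $O(h)$ on. Moreover $\int_s^t\sum_J\sigma_j\le C\eps(t-s)+O(h)$.
\item[(b)] Every lifted cell is high from time $O(h)$ on.
\item[(c)] Suppose that only cells of $A\cup J$ feed $J$. Let $\Xi$ consist of $D$,
the gate queues of $J$ and the valve queues of $A\cup J$. Then $\Xi$ coincides with
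the Markov chain obtained by fixing $d_k=8$ for $k\in A$. This chain is ergodic, and
for each fixed bounded function $\varphi$, with stationary mean $\bar\varphi$, we
have $\int_0^t\varphi(\Xi)=\bar\varphi t+O(h)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Before $\vartheta$ we have
$\sigma_jb_j\le-\frac12\sigma_j+C\sum_{i<j}\sigma_i$ for $j\in J$. Working backwards
along the order, choose weights $1\le c_j\le C$ with
$\sum_Jc_j\sigma_jb_j\le-\sum_J\sigma_j$. For $Z=\sum_Jc_jx_j$, \eqref{path} gives
\begin{equation}\label{Z}
Z(t)+\int_s^t\Big(\sum_J\sigma_j+\ind\{|Y|>0\}\Big)
\le Z(s)+C\eps(t-s)+C\mathcal E(s,t).
\end{equation}
Assume $\sup\|\MM\|\le\eta h$. By \eqref{valve}, $|Y|=O(h)$ throughout, and
$|Y|=O(\eta h)$ after a time $s_0=O(h)$. Apply \eqref{Z} from the last time at which
all of $J$ was low, or from $0$ if there is none. This gives $Z=O(h)$ throughout.
The same argument started at $s_0$ gives
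$Z(t)\le(Z(s_0)-(t-s_0)/2)^++O(\eta h)$. Take $\eta$ small. The integral bound also
follows from \eqref{Z}.

(b) Call a state \emph{clean} if $J$ is low and $|Y|=0$. By \eqref{Z} and
\eqref{mart}, from any state the time $\varsigma$ needed to reach a clean state or
$\vartheta$ satisfies
\begin{equation}\label{clean}
P\big(\varsigma>C'(1+Z(0)+|Y(0)|)+u\big)\le C'e^{-cu}.
\end{equation}
Let $k$ be lifted, and fix a large integer $H_1$. A trial starts in a clean state. It
fails if, before $\vartheta$, one of the next $H_1$ transitions is not an external
arrival at $k$, or $k$ becomes low after these arrivals. The $H_1$ arrivals occur
with probability bounded below, and the state is still clean at the time $s$ of the
last one. While $A$ and $k$ stay high, \eqref{path} and \eqref{Z} give
\[
x_k(t)\ge H_1/\delta+\tfrac14(t-s)-C'(1+\|\MM_t-\MM_s\|).
\]
By \eqref{mart}, if $H_1$ is large, the conditional probability of a failure after
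time $s+u$ is at most $\frac12e^{-cu}$, for all $u\ge0$.

After a failure we wait for a clean state and try again. Each trial succeeds with
probability bounded below. The length of a failed trial and its number of
transitions have uniform exponential tails. By \eqref{clean}, so has the wait which
follows it. Hence the time from the first clean state to the last arrival of the
successful trial has an exponential tail. It is $O(h)$ except with probability
$C'e^{-ch}$, and by \eqref{clean} so is the time of the first clean state.

(c) The first claim follows from the form of the intensities. Letting the initial
queues at the gates of $A$ tend to infinity shows that \eqref{clean} holds for the
chain with $\vartheta=\infty$. The chain is irreducible and has finitely many clean
states. So the return time to a fixed clean state has an exponential moment, and the
first visit to it is likely to occur by time $O(h)$. Split the integral of
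$\varphi-\bar\varphi$ into independent centred cycles and apply the maximal form of
Bernstein's inequality.
\end{proof}

\section{A piecewise linear map}\label{s:map}
A \emph{stack machine} acts on finitely many stacks, each of which is an infinite
word over a finite alphabet. A rule $r$ is given by finite words $P_{rj},P'_{rj}$,
possibly empty. It applies if each stack $j$ begins with $P_{rj}$, and it replaces
these prefixes by $P'_{rj}$. There are finitely many rules, no two apply to the same
configuration, and the machine stops if none applies. A finite control can be kept as
the top letter of one stack.

The next lemma is a version of Hooper's theorem \cite{Ho}, and it uses his idea of
recursive calls. We prove it because we need the bound on the heights.

\begin{lem}\label{stack}
From $a$ one can compute a stack machine, whose numbers of stacks, letters and rules
do not depend on $a$, with the following properties. If $a\in\HH$, the runs from all
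configurations have bounded length. If $a\notin\HH$, the run from certain fixed
initial words is infinite and never inspects what lies below these words. In this
run the heights of the stacks above the uninspected parts are $O(\log^2(k+2))$ at
step $k$.
\end{lem}

\begin{proof}
Fix a counter machine $\mathcal C$ which, started with counters $(a,0,\dots,0)$,
halts if and only if $a\in\HH$ \cite{Mi}. Let $t_*\in[1,\infty]$ be its halting time.
A counter with value $n$ is a stack beginning with $\bullet^n\#$. We also use stacks
$\mathsf S_0,\mathsf S_1$, a history stack and a call stack. For $e\in\{0,1\}$ the
procedure $\mathrm{Run}(e)$ is as follows.
\begin{enumerate}
\item Save the control state of $\mathcal C$ on the call stack and reset it. Push
$\#$ on $\mathsf S_{1-e}$, push $\bullet^a\#$ on the first counter, and push $\#$ on
the other counters.
\item While $\mathsf S_e$ begins with $\bullet$: pop it, call $\mathrm{Run}(1-e)$,
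push $\bullet$ on $\mathsf S_{1-e}$, and make one step of $\mathcal C$, recording it
in the history. Stop the machine if $\mathcal C$ halts.
\item While $\mathsf S_{1-e}$ begins with $\bullet$: pop it, call
$\mathrm{Run}(1-e)$, push $\bullet$ on $\mathsf S_e$, then pop the last recorded step
and undo it.
\item Remove the words pushed in line 1, restore the saved state, and return.
\end{enumerate}
The main program repeats for ever: call $\mathrm{Run}(0)$, then push $\bullet$ on
$\mathsf S_0$. A return from $\mathrm{Run}(e)$ pops an address from the call stack. It
resumes either the main program, or line 2 or 3 of $\mathrm{Run}(1-e)$, just after the
call. An impossible instruction stops the machine. The input enters the rules only
through the word $\bullet^a\#$.

The \emph{argument} of a call of $\mathrm{Run}(e)$ is the number $n\le\infty$ of
initial letters $\bullet$ of $\mathsf S_e$. By induction, a call with $n<t_*$ makes
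calls with arguments $0,\dots,n-1,n-1,\dots,0$ and returns with all stacks restored.
Consequently, if $t_*<\infty$, a call with $n\ge t_*$ stops the machine.

Let $t_*=\infty$, and start the main program with $\#$ on top of $\mathsf S_0$. The
call with argument $n$ takes at least $2^n$ steps and uses height $O((n+1)^2)$. This
proves the claims for $a\notin\HH$.

Let $t_*<\infty$, and suppose that some configuration has an infinite run. Every call
made during this run has argument below $t_*$ and returns with the stacks restored.
Disregard these calls. Arguments increase along the main program and along line 2, and
they decrease along line 3. So the main program is never reached and every loop ends.
The run thus passes through an infinite sequence of activations, each returning to
the next.

Let $n_i\le t_*+1$ be the number of pushes made in line 3 by the $i$-th activation,
say of $\mathrm{Run}(e)$. When it returns, $\mathsf S_e$ begins with at least $n_i$
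letters $\bullet$, and line 3 of the next activation moves all of them. That
activation either resumes in line 2 and adds a letter to $\mathsf S_e$, or resumes in
line 3 and makes an additional push. Hence $n_{i+1}>n_i$ for all $i$, a
contradiction. So all runs are finite. The configurations surviving $k$ steps form a
decreasing sequence of compact sets, and one of them must be empty.
\end{proof}

\begin{prop}\label{map}
There are integers $p$ and $L\ge5$ with the following property. From $a$ one can
compute rational $p\times p$ matrices $W^0,\dots,W^{L-2}$ and a rational
$y^*\in[0,1]^p$ such that the map $F:\R_+^p\to\R_+^p$, obtained by applying
$y\mapsto(W^ly)^+$ for $l=0,\dots,L-2$ in turn, satisfies:
\begin{itemize}
\item[(i)] $\|F(y)\|\le\|y\|$;
\item[(ii)] if $a\in\HH$, some iterate of $F$ vanishes identically;
\item[(iii)] if $a\notin\HH$ and $0<\rho<1$, there is $\eta>0$ such that every
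sequence in $\R_+^p$ with $\|y^0-y^*\|\le\eta$ and $\|y^{k+1}-F(y^k)\|\le\eta\rho^k$
satisfies $\frac12\le\|y^k\|\le2$.
\end{itemize}
\end{prop}

\begin{proof}
We encode stacks by Cantor expansions, as in \cite{SS,BBKT}. Identify the letters
with the digits $1,3,\dots,q-2$, where $q\ge5$ is odd. Put $E_c(s)=(c+s)/q$, and
$E_P=E_{c_1}\circ\dots\circ E_{c_n}$ for a word $P=c_1\cdots c_n$. Write
$y=(u,v,s)$, where $s$ has one coordinate for each stack. For a rule $r$ put
\[
t_{rj}=uE_{P_{rj}}^{-1}(s_j/u),\qquad f_{rj}=uE_{P'_{rj}}(t_{rj}/u),\qquad
m_r=\min_j\min(t_{rj},u-t_{rj}).
\]
The first two expressions are linear forms in $(u,s)$, so they are also defined for
$u=0$. Define $F(u,v,s)=(u',v',s')$ by
\[
u'=\min(u,2v),\qquad v'=\big(\min(u,\,4v-2u,\,q\max_rm_r)\big)^+,
\]
\[
s_j'=\min\Big(u,\sum_r(f_{rj}-2m_r^-)^+\Big).
\]
All these coordinates lie in $[0,u]$, which gives (i). The shape of the formula does
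not depend on $a$. Using $x=x^+-(-x)^+$ and $\max(x,x')=x+(x'-x)^+$, we can write it
as a composition of the required form. For this we add coordinates which $F$ ignores
and sets to zero.

Let $u>0$ and $m_r\ge0$, that is, $s_j/u\in E_{P_{rj}}[0,1]$ for all $j$. If $r'\ne r$,
then for some $j$ the words $P_{rj},P_{r'j}$ first differ at some position $i$. Their
intervals are at distance at least $q^{-i}$ and have length at most $q^{-i}$, so
$m_{r'}\le-u$. Since $f_{r'j}\le u+m_{r'}^-$ for all $j$, only the term $r$ contributes
to $s'$. Thus $s_j'=f_{rj}$.

(ii) Write $F^i(y)=(u_i,v_i,s_i)$ and suppose that $F^{k+3}(y)\ne0$. Then
$u_{k+2}>0$, so $v_i>0$ for $i\le k+1$. For $i\le k$ it follows that $2v_i>u_i$, hence
$u_{i+1}=u_i$, and that $m_r>0$ for some $r$. To $t\in[0,1]$ assign the maximal word
$P$ such that $t$ lies in the intervals of all its prefixes. If $P$ is finite, extend
it by a fixed infinite word. Call the result $\Omega(t)$. Then
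$\Omega(E_P(t))=P\,\Omega(t)$ for every finite $P$. So the words $\Omega(s_{ij}/u_0)$
form a run of $k+1$ steps, and Lemma~\ref{stack} bounds $k$.

(iii) Let $P^k_j$ be the content of stack $j$ above its uninspected part at step $k$
of the infinite run. Put $y^*=(1,1,(E_{P^0_j}(\frac12))_j)$. Suppose that
\[
u\in[\tfrac12,2],\qquad v\ge\tfrac34u,\qquad
s_j=uE_{P^k_j}(\zeta_j)\ \text{ with }\ \zeta_j\in[\tfrac13,\tfrac23].
\]
For the rule used at step $k$ we have $t_{rj}/u\in[1/q,1-1/q]$. Hence
$F(y)=(u,u,(uE_{P^{k+1}_j}(\zeta_j))_j)$, with the same $u$ and the same $\zeta_j$. A
perturbation of size $\eta\rho^k$ changes $u$ and $v$ by at most $\eta\rho^k$. It
changes $\zeta_j$ by $O(\eta\rho^kq^{|P_j^{k+1}|})$, which is summable by the bound
on the heights. So for small $\eta$ the displayed conditions persist for all $k$, and
$\|y^k\|\ge\frac12$. The upper bound follows from (i).
\end{proof}

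\section{Proofs of Theorems \ref{main} and \ref{rate}}\label{s:proof}

\subsection{The network}
Put $\beta=1/(20p)$ and $\gamma=\beta^2/10$. Multiply $W^0,\dots,W^{L-2}$ by positive
rationals so that $\sum_j\max_i|W^l_{ij}|\le\frac1{10}$. Then choose
$W^{L-1}=\Gamma I$, with $\Gamma>0$, so that the composition of all $L$ maps
$y\mapsto(W^ly)^+$ is $(1+2\gamma)F$. Define nonnegative weights and constants by
\[
w^l_{0j}=\max_i|W^l_{ij}|,\qquad w^l_{ij}=w^l_{0j}-W^l_{ij},\qquad
B=3+\max_{l,\ 0\le i\le p}\sum_jw^l_{ij},
\]
\[
C_1=4^L(B+1),\qquad C_2=2^L(4C_1+6B+3BL),\qquad S=20C_2+2B+2 .
\]

Indices $l$ are taken modulo $L$. For each $l$ there is a cell $T_l$, called a
\emph{tank}, whose indicator is denoted by $\sigma_l$. There is also a \emph{layer}
of cells $(l,0),\dots,(l,p)$, of which $(l,0)$ is the \emph{guard}. The drifts are
\begin{align*}
b_{T_l}={}&-1+2\sigma_{l-1}-4\sum_{j\notin\{l-1,l,l+1\}}\sigma_j
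+\ind\{l=1\}\Big(-\gamma\sigma_0+\beta\sum_{i=1}^p\bar\sigma_{0,i}\Big),\\
b_{l,i}={}&-B+\tfrac32\sigma_{l-1}+(B-1)\sigma_l+(B+1)\sigma_{l+2}
-S\sum_{j\notin\{l-1,\dots,l+2\}}\sigma_j\\
&+\sum_{j=1}^pw^{l-1}_{ij}\bar\sigma_{l-1,j}+2\cdot\ind\{i\ne0\}\,\bar\sigma_{l,0}.
\end{align*}
Note that
\begin{equation}\label{upper}
b_{l,i}\le2B+\tfrac12,\qquad b_{l,i}\le-1+(B+1)\sum_j\sigma_j-S\sigma_{l-2}.
\end{equation}
The tanks form a clock. While $T_l$ drains and $T_{l+1}$ fills, layer $l$ is read into
layer $l+1$, layer $l-1$ is kept high, and the other layers are emptied.

Below, $\eps$ has to be smaller than finitely many positive numbers, each computable
from the above data. We fix such an $\eps$ and take $\delta$ from Lemma~\ref{drift}.
The network is then computable from $a$, and it has $m=2L(p+2)$ nodes.

\subsection{Phases and rounds}
Let $\tau$ be of order $N$. An \emph{$l$-state with clock $\tau$} is a state in which
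$x_{T_l}=\tau$, while $|Y|$ and the other tank levels are $O(h)$. It is \emph{tame} if
all layer levels are at most $C_2\tau$. The \emph{phase} started from it lasts until
$T_l$ is low. The \emph{output} of the phase is the vector $y$ with
\[
y_i=\int(d_{l,i}-8),\qquad 1\le i\le p,
\]
where the integral is over the phase. The integrand vanishes while $(l,i)$ is high.

\begin{lem}\label{phase}
From a tame $l$-state the following is likely. The tank $T_{l+1}$ and the layers
$l\pm1$ are high from time $O(h)$ on. The phase lasts $(1\pm C\eps)\tau$, its output
satisfies $\|y\|\le1.1\tau$, and it ends in an $(l+1)$-state with clock
\[
\tau'=(1\pm C\eps)\tau+\ind\{l=0\}\Big(-\gamma\tau+\beta\sum_iy_i\Big)
\in[0.9\tau,1.1\tau].
\]
No layer level rises by more than $3B\tau$. The levels in layers other than
$l-1,l,l+1$ are $O(h)$ from time $\tau/10$ on. At the end these levels, $|Y|$ and the
levels of tanks other than $T_{l+1}$ are at most $h$, and the levels in layer $l+1$
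are at least $\tau'/3$.
\end{lem}

\begin{proof}
The set $A=\{T_l\}$ holds down the tanks other than $T_l,T_{l+1}$, with $T_{l-1}$ last
in the order, and $T_{l+1}$ is lifted. Once $T_{l+1}$ is high, apply
Lemma~\ref{rules} again with $A=\{T_l,T_{l+1}\}$. If exactly these two tanks are high,
then $b_{l+1,i}\ge\frac12$ and $b_{l-1,i}\ge1$, so both layers are lifted. Whenever
these two tanks are high, the drift in layers other than $l-1,l,l+1$ is at most
$2B+1-S$. By \eqref{path} their levels fall to $O(h)$ before time $\tau/10$, and they
can then be added to $J$. The remaining claims follow by inserting the drifts into
\eqref{path} and using Lemma~\ref{rules}(a) and \eqref{upper}. Here
$y_i=\int\bar\sigma_{l,i}\pm C\eps\tau$, and errors $O(h)$ are absorbed in
$\eps\tau$.
\end{proof}

A tame $l$-state is \emph{regular} if the levels in layer $l$ are at least $\tau/3$ and
those in layer $l+1$ are $O(h)$. It is \emph{punctual} if $x_{l,0}\le0.9\tau$. Its
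\emph{content} is the vector $z$ with $z_i=x_{l,0}-x_{l,i}$, $1\le i\le p$.

Suppose that we start from an $l$-state in which
\begin{equation}\label{start}
\text{all layer levels are at most }(4C_1+6B)\tau .
\end{equation}
Every layer is emptied at least once in $L$ consecutive phases, and each clock is at
least $0.9$ times the preceding one. By induction and the choice of $C_2$, all
subsequent phases start in tame states, as long as the events of Lemma~\ref{phase}
occur. All phases after the first then start in regular states.

The next lemma is the point where the error of order $\eps$ becomes a scalar factor.

\begin{lem}\label{transfer}
There are constants $\kappa_l=1\pm C\eps$ such that, from a regular $l$-state, the
following is likely.
\begin{itemize}
\item[(a)] $y_i=\kappa_l(z_i-\zeta)^++O(h)$ for all $i$, with a common $\zeta\ge0$. If
the state is punctual, then $\zeta=0$.
\item[(b)] The next state has content $W^ly+O(h)$. It is punctual if
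$\sum_jw^l_{0j}y_j\le\tau/5$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{Lambda}, a term $w\bar\sigma_j$ of $b_k$ with $w\ge0$ contributes
$\delta w(d_j-8)$ to $\Lambda_k$. Hence
\begin{equation}\label{common}
\frac{\Lambda_{l,i}-12}{\delta}=\Phi_l+\sum_jw^{l-1}_{ij}(d_{l-1,j}-8)
+2\cdot\ind\{i\ne0\}(d_{l,0}-8),
\end{equation}
where $\Phi_l$ is a bounded function of the tank cells and does not depend on $i$.

(b) Layer $l+1$ starts at levels $O(h)$ and is high from time $O(h)$ on. Subtract
\eqref{exact} for $(l+1,i)$ from \eqref{exact} for the guard, and use \eqref{common}.
This gives the content. By \eqref{path} the guard ends at a level not exceeding
$0.55\tau+\sum_jw^l_{0j}y_j$, and $0.75\tau\le0.9\tau'$.

(a) Let $\vartheta$ be the first time at which the guard $(l,0)$ is low or the phase
ends. Put $\zeta=0$ in the first case and $\zeta=x_{l,0}(\vartheta)$ in the second.
Before $\vartheta$ the high cells of layer $l$ fall with speed $1\pm C\eps$, up to an
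error $O(h)$. So the first case occurs if the state is punctual. Also the first time
$t_i$ at which $(l,i)$ is low exceeds $\tau/10$.

Layer $l-1$ is high from time $O(h)$ on. By \eqref{exact} and \eqref{common},
$x_{l,0}-x_{l,i}=z_i+O(h)$ up to time $\min(t_i,\vartheta)$. If $t_i\ge\vartheta$, then
$z_i\le\zeta+O(h)$ and the cell produces no output before $\vartheta$.

If $t_i<\vartheta$, then $x_{l,0}(t_i)=z_i+O(h)$. Apply Lemma~\ref{rules}(c) at time
$t_i$. Let $A$ consist of $T_l$, $T_{l+1}$, the layers $l\pm1$ and the guard $(l,0)$.
Let $J$ consist of the other tanks, the layers other than $l-1,l,l+1$, and the cell
$(l,i)$. The remaining cells belong to layer $l$ and feed only cells of $A$. In the
chain $\Xi$ the right side of \eqref{common} reduces to $\Phi_l$. The output of
$(l,i)$ does not return to $J$, and it is never blocked except at its own valve. The
dynamics of $D$ is invariant under permutations of the valves. Therefore $\Xi$ is,
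up to renaming, \emph{the same chain for all $i$}.

Let $c_1$ and $-c_2$ be the stationary means of $d_{l,i}-8$ and $\Phi_l$. They do not
depend on $i$. Comparison with \eqref{path} and Lemma~\ref{rules}(a), with $A$ kept
high for time $N$ and $h=N^{2/3}$, shows as $N\to\infty$ that
$c_1,c_2=1\pm C\eps$. By Lemma~\ref{rules}(c) and \eqref{exact} for the guard,
\[
\int_{t_i}^\vartheta(d_{l,i}-8)=c_1(\vartheta-t_i)+O(h),\qquad
z_i-\zeta=c_2(\vartheta-t_i)+O(h).
\]
This gives the stated output up to time $\vartheta$, with $\kappa_l=c_1/c_2$.

If the phase continues after $\vartheta$, then $T_l$, $T_{l+1}$ and layer $l-1$ hold
down the other tanks and the guard. All cells $(l,i)$ with $i\ge1$ are then lifted, so
their remaining output is $O(h)$.
\end{proof}

A \emph{round} consists of $L$ phases, starting from a regular $0$-state in a sequence
of phases as described after \eqref{start}. Let $\tau$ be its initial clock and $y$
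the positive part of the output of phase $0$. Taking the positive part changes the
output by $O(h)$. Let $\tau',y'$ be the same quantities for the next round, and put
\[
\kappa=(1+2\gamma)\kappa_0\cdots\kappa_{L-1}\in[1+\gamma,1+3\gamma].
\]
The scaling of $W^0,\dots,W^{L-2}$ ensures that phases $1,\dots,L-1$ start in punctual
states. By homogeneity, the next $0$-state has content $(\kappa/\kappa_0)F(y)+O(h)$.
For $l=L-1$, the sum in Lemma~\ref{transfer}(b) equals the sum of the coordinates of
this content, up to $O(h)$. If $\|y\|\le\beta\tau$, it is at most $\tau/10+O(h)$. The
clock of that phase is at least $0.9\tau$, so the next $0$-state is then punctual as
well. The following relations are therefore likely:
\begin{gather}
(1-2\gamma)\tau+\beta\|y\|\le\tau'\le(1-\gamma/2)\tau+\|y\|/20,\label{R1}\\
\|y'\|\le\kappa\|y\|+O(h),\label{R2}\\
y'=\kappa F(y)+O(h)\quad\text{if }\|y\|\le\beta\tau.\label{R3}
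\end{gather}
For $r=\|y\|/\tau$, relations \eqref{R1} and \eqref{R2} give
$r'\le(1+3\gamma)r/(1-2\gamma+\beta r)+O(h/N)$. The fraction increases in $r$, and
$\beta^2=10\gamma$. Hence, for small $c_0$,
\begin{equation}\label{ratio}
r'\le\frac{1+4\gamma}{1+8\gamma}\,\max(r,\beta).
\end{equation}
So the condition in \eqref{R3} holds after a bounded number of rounds, and it then
persists.

\subsection{Proof of Theorem \ref{main} (i)}
Let $a\in\HH$, and start from an arbitrary state with $N$ customers. We first show
that the number of customers is likely to fall to $N/2$ within time $O(N)$. With
$\eta=1/(2m)$, it is enough to make all levels at most $\eta N$ while $|Y|=O(h)$.

\emph{Step 1: the tanks separate.} By \eqref{valve}, $|Y|=O(h)$ from time $N$ on. While
two tanks that are not neighbours on the ring are both high, each has drift at most
$-2$. So from a time $t_1=O(N)$ on, the smaller level in every such pair is $O(h)$.

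\emph{Step 2: the layers become comparable with the clock.} Let $\tau(t)$ be the
largest tank level and $\Delta(t)$ the largest layer level. Let $t_1\le s\le t$. Since
$\sigma_lb_{T_l}\le-\frac12\sigma_l+2\sigma_{l-1}$, \eqref{path} gives
\[
\tfrac12\int_s^t\sigma_l\le2\int_s^t\sigma_{l-1}+\tau(s)+\eps(t-s)+O(h).
\]
Iterating around the ring, we get for every $l$
\[
\sum_j\int_s^t\sigma_j\le4^L\Big(\int_s^t\sigma_l+\tau(s)+\eps(t-s)\Big)+O(h).
\]
Use \eqref{upper} and $S\ge C_1$. A layer cell $k$ which is high on $[s,t]$ then
satisfies
\begin{equation}\label{fall}
x_k(t)\le x_k(s)+C_1\tau(s)-\tfrac12(t-s)+O(h).
\end{equation}
Let $t_2$ be the first time after $t_1$ at which $\Delta\le\max(2C_1\tau,\eta N)$. For
$t_1\le s_0\le t<t_2$, apply \eqref{fall} from the later of $s_0$ and the last time at
which $k$ was low. This yields
\[
\Delta(t)\le\max\Big(\tfrac32\Delta(s_0)-\tfrac12(t-s_0),\
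\tfrac12\sup_{[s_0,t]}\Delta\Big)+O(h).
\]
Thus $\Delta$ stays below $\frac32\Delta(s_0)+O(h)$. After a time $3\Delta(s_0)$ it is
at most $\frac45\Delta(s_0)$, unless $t_2$ has occurred. Hence
$t_2\le t_1+15\Delta(t_1)=O(N)$. At time $t_2$ either all levels are at most $\eta N$
and we are done, or $\tau\ge\eta N/(2C_1)$ and $\Delta\le2C_1\tau$.

\emph{Step 3: the clock starts.} In the second case, by Step 1, there is $l$ such that
all tanks other than $T_l,T_{l+1}$ have level $O(h)$. Wait until $T_l$ is low, which
may be the case already. By Lemma~\ref{rules} with $A=\{T_l\}$, up to errors $O(h)$,
the tank $T_l$ falls with speed in $[0.9,1.1]$ and $T_{l+1}$ rises with speed at least
$0.9$. Within time $1.2\tau(t_2)$ we reach an $(l+1)$-state with clock at least
$\tau(t_2)/2$ and layer levels at most $(2C_1+3B)\tau(t_2)$. It satisfies
\eqref{start}.

\emph{Step 4: the computation ends.} Within $L$ further phases the rounds begin. By
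\eqref{ratio}, relation \eqref{R3} applies after a bounded number of them. The map $F$
is Lipschitz and homogeneous, and one of its iterates vanishes. So after a further
bounded number of rounds we have $y=O(h)$. By \eqref{R1} the clock then decreases
geometrically, and after boundedly many more rounds it is below $\eta N/C_2$. By
tameness all levels are then at most $\eta N$. The number of rounds used does not
depend on $N$ or $h$, so all their clocks are of order $N$, as required.

\emph{Step 5: exponential moments.} Take $h=c_0N$. There is a constant $T$ such that,
for large $N$, the process reaches $\{|\nn|\le N/2\}$ by time $TN$ except with
probability $C'e^{-cN}$. Let $\vartheta$ be the minimum of this hitting time and $TN$.
The number of arrivals by time $TN$ is Poisson, so the Cauchy--Schwarz inequality gives
\[
E\,e^{s|{\bf X}_\vartheta|+s\vartheta/(4T)}
\le e^{sN/4}\Big(e^{sN/2}+C'e^{-cN/2+sN+\lambda TN(e^{2s}-1)/2}\Big)\le e^{sN}
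\]
for a small fixed $s>0$ and all $N\ge N_0$. By iteration, the hitting time $\varsigma$
of the finite set $\{|\nn|<N_0\}$ satisfies $E_\nn e^{s\varsigma/(4T)}\le e^{s|\nn|}$.
Each state has finitely many neighbours, so the return time to this set has an
exponential moment. For an irreducible process with bounded generator this implies
exponential ergodicity \cite{Tw,DMT}. \qed

\subsection{Proof of Theorem \ref{main} (ii)}
Let $\nn_N$ be the state with $D=\emptyset$ and, up to rounding,
\[
x_{T_0}=\tau_0=2N/\beta,\qquad x_{0,0}=0.8\tau_0,\qquad x_{0,i}=0.8\tau_0-Ny_i^*,
\]
all other queues being empty. It is a regular punctual $0$-state and satisfies
\eqref{start}. Let $\tau_k$ and $y^{(k)}$ belong to round $k$. In that round we use the
scales $N_k=\kappa^kN$ and $h_k=N_k^{2/3}$. By Lemma~\ref{transfer},
$y^{(0)}=\kappa_0Ny^*+O(h_0)$, so $\|y^{(0)}\|\le\beta\tau_0$. As long as the likely
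events occur, \eqref{ratio} and \eqref{R3} give
\begin{equation}\label{orbit}
\|y^{(k)}\|\le\beta\tau_k,\qquad y^{(k+1)}=\kappa F(y^{(k)})+O(h_k).
\end{equation}

Let $a\notin\HH$. We check by induction that the constants can be taken independent of
$k$. Apply Proposition~\ref{map}(iii) with $\rho=\kappa^{-1/3}$ to the terms of the
sequence $y^{(k)}/(\kappa_0N_k)$ obtained so far. For large $N$ their norms lie in
$[\frac12,2]$. Then \eqref{orbit} bounds $\tau_k/N_k$ from below. Summing \eqref{R1}
and using $\kappa>1$ bounds it from above. Finally, by Lemma~\ref{phase}, the
quantities which have to be $O(h)$ at the start of a phase are at most $h$ at the end
of the preceding one. So every round starts under the same hypotheses.

The probability that some round fails is at most $\sum_kC'\exp(-cN_k^{1/3})$, which is
less than $\frac12$ for large $N$. If none fails, some tank is high at all times and
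the network never empties. The process is irreducible, so it is transient. \qed

\subsection{Proof of Theorem \ref{rate}}
Start an exponentially ergodic network empty. The probability of at least $\ell$
arrivals by time $\ell/(4\lambda)$ is at most $e^{-\ell/2}$. Hence
$\pi(|\nn|\ge\ell)\le e^{-\ell/2}+C'e^{-\alpha\ell/(4\lambda)}$ for every
$\alpha<\alpha_0$, and therefore (compare \cite{GM})
\begin{equation}\label{tail}
\alpha_1\ge\min\big(\tfrac12,\ \alpha_0/(4\lambda)\big).
\end{equation}
A computable bound for $\alpha_0$ would thus give one for $\alpha_1$, so it is enough
to treat $\alpha_1$.

Take a non-recursive $\HH$ and the networks constructed above. Suppose that $a\in\HH$
and $\|F^k(y^*)\|\ge\frac12$. The state $\nn_N$ is reached from the empty state
$\mathbf 0$ by at most $CN$ external arrivals, each of intensity at least $11$. The
total jump intensity has a computable bound. So the balance equations give
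$\pi(\nn_N)\ge\pi(\mathbf 0)e^{-C_3N}$, with $C_3$ computable from $a$.

Fix $k$ and let $N\to\infty$. With probability tending to $1$, the process started from
$\nn_N$ satisfies \eqref{orbit} up to round $k$, and then
\[
\tau_k\ge\|y^{(k)}\|/\beta\ge2(1+\gamma)^kN .
\]
It therefore holds at least $\ell_N=\delta(1+\gamma)^kN$ customers during a unit of
time within a horizon $O(N)$. By stationarity,
$\pi(|\nn|\ge\ell_N)\ge c\,\pi(\nn_N)/N$. Consequently
\begin{equation}\label{slow}
\alpha_1\le C_3\,\delta^{-1}(1+\gamma)^{-k}.
\end{equation}

Suppose that an algorithm as in the theorem exists. Given $a$, run it on the
corresponding network. Choose $k$ so that the right side of \eqref{slow} is smaller
than its answer, and compute $F^k(y^*)$. If $\|F^k(y^*)\|\ge\frac12$, then $a\notin\HH$,
by \eqref{slow} and Theorem~\ref{main}(i). If $\|F^k(y^*)\|<\frac12$, then $a\in\HH$, by
Proposition~\ref{map}(iii). This decides $\HH$, a contradiction. \qed

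\begin{rem}
Group breakdowns are not essential. We used only that the finite chain $D$ is
irreducible and invariant under permutations of the valves, that each valve works
half of the time, and that it is repaired with intensity at least $1$. Both theorems
therefore also hold when the nodes of $U$ fail and are repaired independently with
intensity $1$.
\end{rem}

\begin{rem}
The construction uses reliable gates with $\mu(1)>\mu(2)$, and the number $m$ is
large. It says nothing about small networks, about nondecreasing service rates, or
about networks in which every node can fail. Also, Theorem~\ref{main}(i) asserts
$\alpha_0>0$; we have not proved that $Gap(\Q)>0$ for these networks.
\end{rem}

\end{document}
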